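\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Err}{\mathcal{E}}

\title{\bf Exact consistency and minimax rates for CausalEGM without a dimension reduction assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CausalEGM adjusts for high-dimensional covariates by training an outcome model, a treatment model and an adversarial autoencoder under one objective. Liu, Chen and Wong bounded its limiting error by $2\delta$, where $\delta$ is a reconstruction gap that is expected to be small when the covariates are nearly low-dimensional. In this article we remove $\delta$ without changing the objective. If the size and the Lipschitz bound of the networks grow, however slowly, the error tends to zero almost surely for bounded data with continuous covariates. No latent structure is assumed. We also prove a finite-sample bound. For compositional regression functions of effective smoothness $s$, fully connected networks attain the rate $n^{-2s/(2s+1)}+n^{-1/2}$ up to logarithms. With one residual block in the encoder and a Lipschitz or max--min discriminator, the outcome and treatment models attain the minimax rate $n^{-2s/(2s+1)}$, up to logarithms, for every $s$. The same upper bounds hold for the dose-response estimate. Finally, we show that under a fixed Lipschitz bound, however large, the method can discard the confounder.
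\end{abstract}

\section{Introduction}

Estimating a treatment effect from observational data requires adjustment for covariates, which is difficult when they are numerous. One remedy is to compress them into a short code. The CausalEGM method of \citet{lcw22}, published in revised form as \citet{lcw24}, learns the code together with models for the outcome and the treatment. Its objective is the sum of two prediction losses, an adversarial loss that makes the code Gaussian, and a loss for reconstructing the covariates. These losses share an encoder, so they compete. A confounder that explains little of the variation in the covariates may be dropped in favor of irrelevant directions.

The main theorem of \citet[Theorem 3.3]{lcw22} limits this competition by an assumption. The outcome and the treatment must depend on the covariates through a few Gaussian features, and these features must extend to a Gaussian code whose reconstruction error is within $\delta$ of the best possible. For a uniformly bounded and equicontinuous family of networks, the theorem states that every limit point of the estimator satisfies
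\begin{equation}\label{old}
\text{outcome error}+\text{treatment error}+\text{latent distance from Gaussian}\le 2\delta .
\end{equation}
The number $\delta$ does not decrease with the sample size, so (\ref{old}) gives only approximate consistency.

We show that the right side of (\ref{old}) can be replaced by zero, and then by an explicit rate. The four losses keep their unit weights. What must be given up is the common modulus of continuity of the networks, and we prove that this is unavoidable.

\subsection{Related works}

CausalEGM has been extended to a Bayesian procedure by \citet{lw25} and to multiple treatments by \citet{liang26}. We know of no earlier improvement of (\ref{old}). Guarantees for related autoencoders also rest on low-dimensional structure in the covariates. The rates of \citet{cb24} depend on the intrinsic dimension of the data, and \citet{cf26} assume exact reconstruction by continuous maps. Closest to our rates are those of \citet{bo26} for mediation analysis. They consist of a compositional regression rate plus the error of recovering latent factors, which is assumed to vanish. \citet{huang20} learn supervised Gaussian representations without a reconstruction loss. For a single least squares loss, the optimal compositional rates are due to \citet{sh20} and \citet{kl21}.

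Our constructions borrow several ideas. Digit extraction by ReLU networks is standard \citep{bhlm19}, and \citet{vys22} use it to store a vector in one neuron. \citet{bt18} compute Gaussian quantiles with small networks by a series expansion and bisection. We extract uniform bits with the leftover hash lemma of \citet{ill89}. \citet{chu17} and \citet{arz17} observed that encoder-decoder pairs can pass information in ways that a discriminator misses, and they presented this as a defect. Here it is used to prove upper bounds.

Our results go beyond this literature in three respects. 1) The estimator is exactly consistent, without a reconstruction assumption or a Gaussian latent model (Theorem~\ref{thm:cons}). 2) It satisfies an oracle inequality in which neither the smoothness nor the intrinsic dimension of the covariate distribution affects the exponent of $n$, and which yields minimax rates (Theorems~\ref{thm:excess} and~\ref{thm:rate}). Rates faster than $n^{-1/2}$ come from comparing the estimator with a perturbation of itself, so that the adversarial loss cancels. 3) Exact consistency fails under a fixed Lipschitz bound (Theorem~\ref{thm:lip}).

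\section{Method}

\subsection{Problem Formulation}

We observe $n$ independent copies of $(Y,X,V)$, consisting of an outcome, a treatment and covariates. The treatment may be binary or continuous. The following condition is in force throughout.

\begin{assumption}\label{as:bdd}
(\textbf{bounded observations}) $Y,X\in[0,1]$ and $V\in[0,1]^p$.
\end{assumption}

Put $m(x,v)=\E(Y\mid X=x,V=v)$ and $\pi(v)=\E(X\mid V=v)$. In the model of \citet{lcw22}, these are the true outcome and treatment functions composed with the true encoder. We do not assume such a factorization. The next condition is needed only for the dose-response function $\mu(x)=\E\,Y(x)$.

\begin{assumption}\label{as:causal}
(\textbf{unconfoundedness and overlap}) The treatment is unconfounded given $V$, so that $\mu(x)=\E\,m(x,V)$ for $P_X$-almost every $x$, and $P_X\otimes P_V\le C_0P_{X,V}$ for a constant $C_0$.
\end{assumption}

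\subsection{Model training}

The model is a quadruple $\theta=(f,h,e,g)$. The encoder $e=(e_0,e_1,e_2,e_3)$ maps into $\mathbb{R}^q$. Its block $e_0$ is nonempty, and $e^{(1)}$ denotes the first coordinate of that block. All outputs of $f,h,g$ are clipped to $[0,1]$. The fitted regression functions are
\[
m_\theta(x,v)=f(x,e_0(v),e_1(v)),\qquad \pi_\theta(v)=h(e_0(v),e_2(v)).
\]
Let $\gamma$ be the standard Gaussian law on $\mathbb{R}^q$. For a class $\D$ of $[0,1]$-valued discriminators, let $d(P,Q)=\sup_{D\in\D}|\int D\,dP-\int D\,dQ|$. With $\E_n$ the sample average, the losses of \citet[Section 3.2]{lcw22} are
\begin{equation}
\left\{
\begin{aligned}
L_1&=\E_n\{Y-m_\theta(X,V)\}^2,\\
L_2&=\E_n\{X-\pi_\theta(V)\}^2,\\
L_3&=d\big(\gamma,\ \text{empirical law of }e(V)\big),\\
L_4&=\E_n\|V-g(e(V))\|_2^2 .
\end{aligned}
\right.
\end{equation}
The estimator $\hat\theta=(\hat f,\hat h,\hat e,\hat g)$ is any quadruple that minimizes $L_1+L_2+L_3+L_4$ to within $1/n$ over a class $\Theta_n$. This class is a product of four classes of networks. The dose-response estimate is $\hat\mu(x)=\E_n\,m_{\hat\theta}(x,V)$.

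\subsection{Model architecture}\label{sec:arch}

Let $\F(N,W)$ be the fully connected ReLU networks with real weights, at most $N$ hidden layers, and at most $W$ nodes in each hidden layer. Our finite-sample results use the following classes. Fix an integer $k\ge2$ and put
\[
M=p\,q\,k^{c_0},
\]
where $c_0$ is a sufficiently large absolute integer constant. For $N\ge1$ and $W\ge M$, let $f,h\in\F(N+M,W)$ and $g\in\F(M,M)$. We consider two kinds of encoder.
\begin{itemize}
\item A \emph{plain} encoder is a network $\bar e\in\F(M,M)$ with outputs clipped to $[-k,k]$.
\item A \emph{residual} encoder is $e(v)=\bar e(v)+2^{-k}w(v,\bar e(v))$, where $\bar e$ is plain and $w\in\F(M,M)$ has outputs clipped to $[-1,1]$. Both parts are trained.
\end{itemize}
In the application $k$ is a power of $\log n$, so the encoder and decoder have polylogarithmic size.

\section{Theoretical Analysis}

Section~\ref{sec:gan} describes the discriminators and Section~\ref{sec:not} fixes notation. The finite-sample bound is in Section~\ref{sec:excess}, consistency in Section~\ref{sec:cons}, and the rates in Section~\ref{sec:rate}. All proofs are in Appendix~\ref{app}.

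\subsection{GAN Background}\label{sec:gan}

We allow both binary classifiers and real-valued critics. The following condition is in force throughout.

\begin{assumption}\label{as:disc}
(\textbf{neural discriminators}) For some $N_D$ and $W_D$, either $\D$ consists of classifiers $\mathbf 1\{D>0\}$ with $D\in\F(N_D,W_D)$, or it consists of $[0,1]$-valued members of $\F(N_D,W_D)$.
\end{assumption}

Call $\D$ \emph{stable} if moving each point of an empirical law by at most $2^{1-k}$ in every coordinate changes its distance $d$ from $\gamma$ by at most $1/n$. We need stability only for rates faster than $n^{-1/2}$.

\begin{lemma}\label{lem:stable}
A class of $1$-Lipschitz critics is stable if $2^k\ge2n\sqrt q$. The class of all classifiers $\mathbf 1\{\max_i\min_j(a_{ij}^\top z+c_{ij})>0\}$, over a fixed set of $J_D$ index pairs, is stable if $2^k\ge2nJ_D\sqrt q$.
\end{lemma}

\subsection{Problem Setup and Notation}\label{sec:not}

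Write $\E_0$ for expectation over a new observation and $\|\cdot\|$ for the corresponding $L^2$ norm. Define
\begin{equation}
\left\{
\begin{aligned}
\Err(\theta)&=\|m_\theta-m\|^2+\|\pi_\theta-\pi\|^2,\\
R_3(\theta)&=d(\gamma,P_{e(V)}),\\
R_4(\theta)&=\E_0\|V-g(e(V))\|_2^2 .
\end{aligned}
\right.
\end{equation}
The left side of (\ref{old}) is $\Err+R_3$. We evaluate $f$ and $h$ at the fitted code, as the losses do, because the objective does not determine even the signs of the latent coordinates. The sum $\Err+R_3+R_4$ is the population objective minus the two noise variances. It therefore bounds the excess risk over all measurable quadruples, and not only over $\Theta_n$.

Let $[v]=2^{-k}\lfloor2^kv\rfloor$, taken coordinatewise, and let $\rho_k=P([V]=[V'])$ for an independent copy $V'$. Put
\[
\omega=q\,(W_D+1)^{N_D}\big(2^{-k}+\rho_k^{1/(q+2)}\big).
\]
If $V$ has no atoms, then $\rho_k\to0$. If just one coordinate of $V$ has a density bounded by $B$, then $\rho_k\le B2^{-k}$, and $\omega$ is exponentially small in $k$.

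With $\kappa(N,W)=(NW)^2\log(NW)$, set
\begin{equation}
\left\{
\begin{aligned}
a&=\inf_{\phi,\psi\in\F(N,W)}\big\{\|\phi(X,[V])-m\|^2+\|\psi([V])-\pi\|^2\big\},\\
r_n&=a+\kappa(N+M,W)\,\frac{\log n}{n},\\
\Delta_n&=\omega+\Big\{\kappa(M+N_D,M+W_D)\,\frac{\log n}{n}\Big\}^{1/2}.
\end{aligned}
\right.
\end{equation}
Apart from the rounding and the $M$ extra layers, $r_n$ is the usual bound for two separate network regressions on the uncompressed covariates. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. Estimators and suprema are assumed measurable.

\subsection{Excess risk bound}\label{sec:excess}

The first lemma stores the covariates in the trailing digits of one latent coordinate. Let $J=p(k+1)$, and let $c(v)\in\{0,1\}^J$ list the binary digits of the $p$ coordinates of $2^k[v]$. For $|t|\le k$ define
\[
S(v,t)=2^{-k}\Big(\lfloor2^kt\rfloor+\sum_{j=1}^J2^{-j}c_j(v)\Big),\qquad\text{so that}\quad |S(v,t)-t|<2^{-k}.
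\]

\begin{lemma}\label{lem:store}
There is $T\in\F(M/2,M/2)$ with $T(S(v,t))=[v]$ for all $(v,t)\in[0,1]^p\times[-k,k]$. For every probability law $Q$ on this set and every $\epsilon>0$, some member of $\F(M/2,M/2)$ equals $S$ outside a set of $Q$-measure at most $\epsilon$.
\end{lemma}

The second lemma makes the leading digits look Gaussian. A transport map from $P_V$ to $\gamma$ could be very complicated. Hashing avoids such a map, and the size of the network does not depend on $P_V$.

\begin{lemma}\label{lem:hash}
There is a map $e^\circ:[0,1]^p\to[-k,k]^q$, depending only on $P_V$, $q$ and $k$, with the following properties. Its first coordinate has the form $S(v,t(v))$, and $d(\gamma,P_{e^\circ(V)})\le26\,\omega$. For every $\epsilon>0$, some plain encoder equals $e^\circ$ outside a set of $P_V$-measure at most $\epsilon$.
\end{lemma}

These networks serve only as competitors in the minimization. The estimator need not resemble them.

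\begin{theorem}\label{thm:excess}
(\textbf{Oracle Inequality}) Use the classes of Section~\ref{sec:arch}, with $n\ge\max(p,4)$ and $k\ge\log_2n$. With probability at least $1-Cn^{-2}$ the following hold.
\begin{enumerate}[(i)]
\item For plain or residual encoders,
\[
\Err(\hat\theta)+R_3(\hat\theta)\le C(r_n+\Delta_n),\qquad R_4(\hat\theta)\le C(p\,r_n+\Delta_n).
\]
\item For residual encoders and stable $\D$,
\[
\Err(\hat\theta)\le Cr_n,\qquad R_4(\hat\theta)\le Cp\,r_n .
\]
\end{enumerate}
\end{theorem}

Part (i) replaces $2\delta$ in (\ref{old}) by $C(r_n+\Delta_n)$. The estimation terms grow only polynomially with $p$. Part (ii) does not involve $\omega$, so it is informative for every covariate distribution, including discrete ones. It says that the reconstruction and adversarial losses do not slow the two regressions.

\begin{corollary}\label{cor:adrf}
(\textbf{Dose-Response Function}) In the setting of Theorem~\ref{thm:excess}, suppose that Assumption~\ref{as:causal} holds. With probability at least $1-n^{-3}$,
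\[
\int(\hat\mu-\mu)^2\,dP_X\le2C_0\,\Err(\hat\theta)+Cr_n .
\]
\end{corollary}

\subsection{Consistency analysis}\label{sec:cons}

Consistency needs no particular architecture. In this section $p$ and $q$ are fixed, $\Theta_n$ is a general class of ReLU quadruples, and $\D$ may depend on $n$. Let $K_n\ge1$ bound the pseudo-dimensions of the classes formed by $m_\theta$, by $\pi_\theta$, by each coordinate of $g\circ e$, and by $D\circ e$.

\begin{assumption}\label{as:sieve}
(\textbf{growing classes}) Every quadruple of bounded ReLU networks, with $f,h,g$ clipped as above, belongs to $\Theta_n$ for all large $n$. Moreover, $K_n\log n/n\to0$.
\end{assumption}

For example, take all networks and discriminators from $\F(j_n,j_n)$, where $j_n\to\infty$ and $j_n\le n^{1/5}$. One may also impose bounds on the encoder's range and on the Lipschitz constants, provided that the bounds tend to infinity.

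\begin{theorem}\label{thm:cons}
(\textbf{Exact Consistency}) Suppose that Assumption~\ref{as:sieve} holds, together with one of the following:
\begin{enumerate}[(a)]
\item some $q$ coordinates of $V$ have a joint density;
\item $V$ has no atoms, and $N_D$ and $W_D$ stay bounded.
\end{enumerate}
Then $\Err(\hat\theta)+R_3(\hat\theta)+R_4(\hat\theta)\to0$ almost surely.
\end{theorem}

The theorem applies, for instance, to $V$ uniform on $[0,1]^p$ with $q\ll p$ and arbitrary measurable $m$ and $\pi$.

Each $\Theta_n$ in Assumption~\ref{as:sieve} may be equicontinuous, but their union is not. \citet{lcw22} require the union to be equicontinuous. The next theorem shows that an error floor is then a feature of the estimator itself. Let $\Theta_{b,\lambda}$ be the quadruples whose encoder takes values in $[-b,b]^q$ and whose four maps are $\lambda$-Lipschitz, for the maximum norm on inputs and outputs.

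\begin{theorem}\label{thm:lip}
(\textbf{Inconsistency under a Fixed Lipschitz Bound}) Fix the latent dimensions and integers $b\ge1$ and $\lambda\ge2b$. There are a dimension $p$ and a distribution with binary treatment such that:
\begin{enumerate}[(i)]
\item Assumptions~\ref{as:bdd} and~\ref{as:causal} and condition (a) above hold, $\mu(1)=\mu(0)$, and some ReLU quadruple in $\Theta_{b,\lambda}$ has $\Err=0$;
\item if $\Theta_n\subset\Theta_{b,\lambda}$ eventually contains each ReLU quadruple of $\Theta_{b,\lambda}$, then for any discriminators, almost surely,
\[
\liminf_n\Err(\hat\theta)\ge0.09,\qquad\liminf_n\{\hat\mu(1)-\hat\mu(0)\}\ge0.16 .
\]
\end{enumerate}
\end{theorem}

\subsection{Minimax rates}\label{sec:rate}

We use a hierarchical composition model as in \citet{kl21}. Fix $B\ge1$ and a finite nonempty set $\mathcal I\subset[1,\infty)\times\{1,\dots,p\}$. A \emph{component} is a function $\mathbb{R}^t\to[0,1]$ with $\beta$-H\"older norm at most $B$, for some $(\beta,t)\in\mathcal I$. Let $\mathscr H$ be the functions obtained from the input coordinates by composing at most $B$ components. Its effective smoothness is $s=\min_{\mathcal I}\beta/t$. Let $\mathscr P$ be the distributions for which $m,\pi\in\mathscr H$ and some coordinate of $V$ has a density bounded by $B$.

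\begin{theorem}\label{thm:rate}
(\textbf{Minimax Rates}) In Section~\ref{sec:arch} take $N=k=\lceil\log_2n\rceil^2$ and $W=M\lceil n^{1/(4s+2)}\rceil$, and let $N_D,W_D\le\log n$. For large $n$, with constants $C,c>0$ depending on $p,q,B,\mathcal I$, the following hold.
\begin{enumerate}[(i)]
\item For plain or residual encoders,
\[
\sup_{\mathscr P}\E\{\Err(\hat\theta)+R_3(\hat\theta)+R_4(\hat\theta)\}\le C(\log n)^C\big(n^{-2s/(2s+1)}+n^{-1/2}\big).
\]
\item For residual encoders and stable $\D$,
\[
\sup_{\mathscr P}\E\,\Err(\hat\theta)\le C(\log n)^Cn^{-2s/(2s+1)}.
\]
\item Every estimator $\tilde m$ satisfies $\sup_{\mathscr P}\E\|\tilde m-m\|^2\ge c\,n^{-2s/(2s+1)}$.
\end{enumerate}
\end{theorem}

Up to logarithms, plain encoders are thus minimax for the whole criterion in (\ref{old}) when $s\le1/2$, and residual encoders are minimax for the regression errors for every $s$. When $s>1/2$, the bound in (ii) is $o(n^{-1/2})$. This is the rate usually required of squared nuisance errors in double machine learning \citep{dml18}.

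\section{Conclusion}

We have shown that the CausalEGM objective gives exactly consistent, and with a residual encoder rate-optimal, outcome and treatment models without low-dimensional structure in the covariates. The error floor in the earlier guarantee is tied to equicontinuity. It is real under a fixed Lipschitz bound and disappears when the bound grows.

Like the earlier theory, our results concern global minimizers and do not analyze gradient training. The competitors in the proofs use large weights and exact real arithmetic. We recover the regression functions, and make no claim that the latent blocks are interpretable or that the dose-response bound is minimax. We also leave open whether plain encoders attain the minimax regression rate when $s>1/2$.

\begin{thebibliography}{99}
\bibitem[Arora et~al.(2017)]{arz17} Arora, S., A. Risteski, and Y. Zhang (2017). Theoretical limitations of encoder-decoder GAN architectures. arXiv:1711.02651.
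\bibitem[Bailey and Telgarsky(2018)]{bt18} Bailey, B. and M. Telgarsky (2018). Size-noise tradeoffs in generative networks. arXiv:1810.11158.
\bibitem[Bartlett et~al.(2019)]{bhlm19} Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research 20}(63).
\bibitem[Bo et~al.(2026)]{bo26} Bo, S., D. Mukherjee, and A. Ghassami (2026). MediEncoder: nonlinear representation learning for high-dimensional causal mediation analysis. arXiv:2606.30648.
\bibitem[Chakraborty and Bartlett(2024)]{cb24} Chakraborty, S. and P. L. Bartlett (2024). A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. arXiv:2402.15710.
\bibitem[Chernozhukov et~al.(2018)]{dml18} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal 21}.
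\bibitem[Chong and Feng(2026)]{cf26} Chong, K. Y. and L. Feng (2026). Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223.
\bibitem[Chu et~al.(2017)]{chu17} Chu, C., A. Zhmoginov, and M. Sandler (2017). CycleGAN, a master of steganography. arXiv:1712.02950.
\bibitem[Gy\"orfi et~al.(2002)]{gkkw} Gy\"orfi, L., M. Kohler, A. Krzy\.zak, and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Huang et~al.(2020)]{huang20} Huang, J., Y. Jiao, X. Liao, J. Liu, and Z. Yu (2020). Deep dimension reduction for supervised representation learning. arXiv:2006.05865.
\bibitem[Impagliazzo et~al.(1989)]{ill89} Impagliazzo, R., L. A. Levin, and M. Luby (1989). Pseudo-random generation from one-way functions. \emph{ACM Symposium on Theory of Computing}.
\bibitem[Kohler and Langer(2021)]{kl21} Kohler, M. and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics 49}. arXiv:1908.11133.
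\bibitem[Liang et~al.(2026)]{liang26} Liang, W., H. Chi, and Z. Zhang (2026). Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907.
\bibitem[Liu et~al.(2022)]{lcw22} Liu, Q., Z. Chen, and W. H. Wong (2022). CausalEGM: a general causal inference framework by encoding generative modeling. arXiv:2212.05925.
\bibitem[Liu et~al.(2024)]{lcw24} Liu, Q., Z. Chen, and W. H. Wong (2024). An encoding generative modeling approach to dimension reduction and covariate adjustment in causal inference with observational studies. \emph{PNAS 121}, e2322376121.
\bibitem[Liu and Wong(2025)]{lw25} Liu, Q. and W. H. Wong (2025). An AI-powered Bayesian generative modeling approach for causal inference in observational studies. arXiv:2501.00755.
\bibitem[Schmidt-Hieber(2020)]{sh20} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics 48}.
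\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vardi et~al.(2022)]{vys22} Vardi, G., G. Yehudai, and O. Shamir (2022). Width is less important than depth in ReLU neural networks. \emph{Conference on Learning Theory}.
\end{thebibliography}

\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

Write $\sigma(t)=\max(t,0)$. Depths add when networks are composed, and widths add when they run in parallel. A real number is carried through a layer by $t=\sigma(t)-\sigma(-t)$.

By \citet{bhlm19}, a ReLU architecture with $P$ parameters and $N$ layers has pseudo-dimension at most $CPN\log P$. For the classes of Section~\ref{sec:arch}, the functions $m_\theta$, $\pi_\theta$ and each coordinate of $g\circ e$ therefore have pseudo-dimension at most $C\kappa(N+M,W)$. The functions $D\circ e$ have pseudo-dimension at most $C\kappa(M+N_D,M+W_D)$. We also use the following standard inequalities.

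\begin{lemma}\label{lem:dev}
Let $\mathscr G$ be a class of $[0,1]$-valued functions of a random vector $O$, with pseudo-dimension at most $K$, where $K\ge1$. Let $U\in[0,1]$, $\phi^0=\E(U\mid O)$ and $A_n(\phi)=\E_n\{(U-\phi)^2-(U-\phi^0)^2\}$. For $n\ge4$, each of the following holds with probability at least $1-n^{-3}$:
\begin{enumerate}[(a)]
\item $\sup_{\phi\in\mathscr G}|(\E_n-\E_0)\phi|\le C(K\log n/n)^{1/2}$;
\item $\|\phi-\phi^0\|^2\le2A_n(\phi)+CK\log n/n$ for all $\phi\in\mathscr G$;
\item $A_n(\phi)\le2\|\phi-\phi^0\|^2+C\log n/n$ for one fixed $[0,1]$-valued $\phi$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:dev}}
We use three results of \citet{gkkw}. By their Theorem 9.4, the empirical $L^1$ covering numbers of $\mathscr G$ at radius $1/n$ are at most $n^{CK}$. By their Theorem 9.1, the supremum in (a) exceeds $\alpha\ge8/n$ with probability at most $8n^{CK}\exp(-n\alpha^2/128)$. By their Theorem 11.4, some $\phi$ satisfies $\|\phi-\phi^0\|^2\ge2A_n(\phi)+\alpha+40/n$ with probability at most $14n^{CK}\exp(-n\alpha/2568)$. These bounds give (a) and (b). Part (c) is Bernstein's inequality, since the summands of $A_n(\phi)$ lie in $[-1,1]$, have mean $\|\phi-\phi^0\|^2$, and have second moment at most $4\|\phi-\phi^0\|^2$. \qed

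\paragraph{Proof of Lemma~\ref{lem:stable}}
Put $t=2^{1-k}$. Each point moves a Euclidean distance at most $t\sqrt q$, which proves the claim for critics.

Let $A$ be the region accepted by a max--min classifier. Define $A^\pm$ by replacing each $c_{ij}$ with $c_{ij}\pm t\|a_{ij}\|_1$. These regions belong to the same class. If $Q$ and $Q'$ are the empirical laws before and after the move, then $Q(A^-)\le Q'(A)\le Q(A^+)$. Each of $A^+\setminus A$ and $A\setminus A^-$ lies in a union of at most $J_D$ slabs of width at most $t\sqrt q$, so its Gaussian measure is at most $J_Dt\sqrt q\le1/n$. Hence $d(\gamma,Q')\le d(\gamma,Q)+1/n$. The reverse inequality follows by symmetry. \qed

\paragraph{Proof of Lemma~\ref{lem:store}}
For $\eta\in(0,1)$, the function $\chi(u)=\sigma(u/\eta+1)-\sigma(u/\eta)$ equals $1$ for $u\ge0$ and $0$ for $u\le-\eta$. Given $u\in[0,2^l)$, perform the updates
\begin{equation}\label{digits}
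b_j=\chi(u-2^j),\qquad u\leftarrow u-2^jb_j,\qquad j=l-1,\dots,0 .
\end{equation}
This is a network of depth and width $O(l)$. If the fractional part of the input is at most $1-\eta$, then by induction no argument of $\chi$ falls in $(-\eta,0)$, and the $b_j$ are the binary digits of the integer part. Thus (\ref{digits}) is exact on integers. Under any law of the input, its failure probability tends to zero as $\eta\to0$.

Apply (\ref{digits}) to each coordinate of $2^kv$ with $l=k+1$, and to $2^k(t+k)$ with $l=2k+1$. The value $S(v,t)$ is an affine function of the resulting digits. This gives the second claim.

For the first claim, note that $2^{k+J}\{S(v,t)+k\}$ is an integer in $[0,2^{J+2k+1})$ whose last $J$ digits are $c(v)$. The network (\ref{digits}) finds them exactly, and $[v]$ is linear in them. Both networks have depth and width $O(pk)$, which is at most $M/2$ when $c_0$ is large. \qed

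\paragraph{Proof of Lemma~\ref{lem:hash}}
Put $\epsilon_0=2^{-k}+\rho_k^{1/(q+2)}$. If $\epsilon_0>1/4$, take $e^\circ(v)=(S(v,0),0,\dots,0)$ and use $d\le1$. Otherwise let $\ell=\lfloor\log_2(1/\epsilon_0)\rfloor-1$. Then $1\le\ell\le k-1$ and $\epsilon_0\le2^{-\ell}\le4\epsilon_0$.

\emph{Step 1: uniform bits.} Let $H$ be a uniformly random $q\ell\times J$ matrix over the field with two elements, and let $p_H$ be the law of $Hc(V)$ given $H$. Two distinct vectors have the same image with probability $2^{-q\ell}$. Therefore
\[
\E_H\sum_y\{p_H(y)-2^{-q\ell}\}^2=\E_H\sum_yp_H(y)^2-2^{-q\ell}\le\rho_k .
\]
Fix $H$ for which the sum on the left is at most $\rho_k$. By Cauchy--Schwarz, the total variation distance of $p_H$ from the uniform law is at most
\[
(2^{q\ell}\rho_k)^{1/2}\le(\epsilon_0^{-q}\epsilon_0^{q+2})^{1/2}=\epsilon_0 .
\]

\emph{Step 2: Gaussian quantiles.} Let $\gamma_1$ be the standard normal law and $\Phi$ its distribution function. Given an integer $0\le j<2^\ell$, bisect $[-\ell,\ell]$ a total of $2\ell$ times. At each midpoint compute $\Phi$ to accuracy $2^{-\ell}$. Keep the right half if the result is at most $j2^{-\ell}$, and the left half otherwise. Since $\Phi(-\ell)\le2^{-\ell}$, the current interval $[z,z']$ always satisfies $\Phi(z)\le(j+1)2^{-\ell}$ and $\Phi(z')\ge(j-1)2^{-\ell}$. The final interval has length at most $2^{-\ell}$, so its left endpoint $z_j$ satisfies
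\[
|\Phi(z_j)-j2^{-\ell}|\le2^{1-\ell}.
\]
Let $\nu$ be the law of $z_j$ for uniform $j$. Writing $j=\lfloor2^\ell U\rfloor$ with $U$ uniform on $[0,1)$ gives $|\Phi(z_j)-U|\le3\cdot2^{-\ell}$. It follows that
\begin{equation}\label{interval}
|\nu(I)-\gamma_1(I)|\le24\epsilon_0\quad\text{for every interval }I .
\end{equation}
Split $Hc(v)$ into $q$ integers $j_1,\dots,j_q$ of $\ell$ bits each. Define
\[
\zeta(v)=(z_{j_1},\dots,z_{j_q}),\qquad e^\circ(v)=\big(S(v,\zeta_1(v)),\zeta_2(v),\dots,\zeta_q(v)\big).
\]
Since $\ell\le k-1$, the map $e^\circ$ takes values in $[-k,k]^q$.

\emph{Step 3: the distance.} Let $D\in\F(N_D,W_D)$. Along a line, each hidden layer divides every affine piece into at most $W_D+1$ pieces. Hence, if $A$ is $\{D>0\}$ or its complement, every line meets $A$ in at most $\Lambda=(W_D+1)^{N_D}$ disjoint intervals.

Let $A^+$ be $A$ thickened by $2^{-k}$ in both directions along the first axis. By Step 1,
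\[
P(e^\circ(V)\in A)\le P(\zeta(V)\in A^+)\le\nu^{\otimes q}(A^+)+\epsilon_0 .
\]
Thickening an interval adds at most $\epsilon_0$ to its Gaussian measure. Applying (\ref{interval}) to the sections along the first axis gives
\[
\nu^{\otimes q}(A^+)\le(\gamma_1\otimes\nu^{\otimes(q-1)})(A)+25\Lambda\epsilon_0 .
\]
Replace the remaining factors $\nu$ by $\gamma_1$ one at a time. By (\ref{interval}), applied to the sections of $A$, each replacement costs at most $24\Lambda\epsilon_0$. Thus $P(e^\circ(V)\in A)\le\gamma(A)+26\omega$. The complement gives the opposite inequality. For critics, use $D=\int_0^1\mathbf 1\{D-t>0\}\,dt$.

\emph{Step 4: the network.} The network (\ref{digits}) computes $c(V)$ with probability as close to one as we wish. Each coordinate of $Hc$ is the last digit of an integer that is linear in $c$ and at most $J$, so (\ref{digits}) computes it exactly.

On $[-\ell,\ell]$, the first $O(\ell^2)$ terms of the Maclaurin series give $\Phi$ to the accuracy required in Step 2. The digits of the dyadic number $z_j+\ell$ are therefore computable from those of $j$ in time polynomial in $\ell$, and hence by a Boolean circuit of polynomial size. A ReLU network reproduces this circuit exactly, using $1-x$ for negation and $\sigma(x+y-1)$ for conjunction. Finally, apply Lemma~\ref{lem:store} with $Q$ the law of $(V,\zeta_1(V))$. The total depth and width are at most $Cpqk^C$, which is at most $M$ when $c_0$ is large. \qed

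\paragraph{Proof of Theorem~\ref{thm:excess}}
Put
\[
\Err_n(\theta)=L_1+L_2-\E_n(Y-m)^2-\E_n(X-\pi)^2 .
\]
Fix $\phi,\psi$ within $1/n$ of the infimum defining $a$, and clip them to $[0,1]$. Clipping does not increase their errors. Apply Lemma~\ref{lem:dev}(b) with $U$ equal to $Y$, to $X$, and to each coordinate of $V$, and apply part (a) to the functions $D\circ e$. Since $p\le n$, with probability at least $1-Cn^{-2}$ every $\theta\in\Theta_n$ satisfies
\begin{equation}\label{event}
\left\{
\begin{aligned}
\Err(\theta)&\le2\Err_n(\theta)+Cr_n,\\
|R_3(\theta)-L_3(\theta)|&\le C\Delta_n,\\
R_4(\theta)&\le2L_4(\theta)+Cp\,r_n .
\end{aligned}
\right.
\end{equation}
We may also assume that part (c) holds for the fixed functions $\phi(X,[V])$ and $\psi([V])$.

\emph{A comparison inequality.} Call an encoder $e'$ in the class a \emph{carrier} if, at each sample point $V_i$, its first coordinate equals $S(V_i,t_i)$ for some $|t_i|\le k$. Complete a carrier to a quadruple $\theta'\in\Theta_n$ by setting
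\begin{equation}\label{heads}
f'=\phi(x,T(z^{(1)})),\qquad h'=\psi(T(z^{(1)})),\qquad g'=T(z^{(1)}).
\end{equation}
This is allowed because $z^{(1)}$ is an input of all three networks. On the sample, $\theta'$ returns $\phi(X_i,[V_i])$, $\psi([V_i])$ and $[V_i]$. These values are the same for all carriers, including those chosen from the data. Hence
\[
\Err_n(\theta')\le2a+C\log n/n,\qquad L_4(\theta')\le p4^{-k}\le1/n .
\]
The objective at $\hat\theta$ exceeds that at $\theta'$ by at most $1/n$. Together with the first line of (\ref{event}), this gives
\begin{equation}\label{compare}
\tfrac12\Err(\hat\theta)+L_3(\hat e)+L_4(\hat\theta)\le L_3(e')+Cr_n\qquad\text{for every carrier }e'.
\end{equation}

\emph{Part (i).} Let $e'$ be the plain encoder of Lemma~\ref{lem:hash} with $\epsilon=n^{-3}$. It is also a residual encoder, with $w=0$. It is a carrier with probability at least $1-n^{-2}$. By (\ref{event}),
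\[
L_3(e')\le26\omega+n^{-3}+C\Delta_n\le C\Delta_n .
\]
Insert this in (\ref{compare}) and use the last two lines of (\ref{event}).

\emph{Part (ii).} Write $\hat e(v)=\bar e(v)+2^{-k}\hat w(v,\bar e(v))$. Apply Lemma~\ref{lem:store} to the empirical law of $(V_i,\bar e^{(1)}(V_i))$ with $\epsilon<1/n$. We obtain a network $\tilde S$ that equals $S$ at all these points. Keep $\bar e$, and replace $\hat w$ by
\[
w'(v,z)=\big(2^k\{\tilde S(v,z^{(1)})-z^{(1)}\},0,\dots,0\big)\in\F(M,M).
\]
Because $|S(v,t)-t|<2^{-k}$, clipping does not affect $w'$ on the sample. The resulting encoder $e'$ is therefore a carrier in the same class. It differs from $\hat e$ by at most $2^{1-k}$ in every coordinate, so stability gives $L_3(e')\le L_3(\hat e)+1/n$. The adversarial losses in (\ref{compare}) cancel, leaving $\frac12\Err(\hat\theta)+L_4(\hat\theta)\le Cr_n$. The last line of (\ref{event}) gives the bound on $R_4$. \qed

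\paragraph{Proof of Corollary~\ref{cor:adrf}}
Let $\bar\mu(x)=\E_0\,m_{\hat\theta}(x,V)$. By Jensen's inequality and overlap,
\[
\int(\bar\mu-\mu)^2dP_X\le C_0\|m_{\hat\theta}-m\|^2 .
\]
The functions $v\mapsto m_\theta(x,v)$, indexed by $(\theta,x)$, have pseudo-dimension at most $C\kappa(N+M,W)$, since $x$ can be absorbed into the biases of $f$. Lemma~\ref{lem:dev}(a) gives $\sup_x|\hat\mu(x)-\bar\mu(x)|^2\le Cr_n$. Combining the two bounds proves the claim. \qed

\paragraph{Proof of Theorem~\ref{thm:cons}}
We first prove a claim. For each $\epsilon>0$ and all large $k$, there are a bounded network $e'$ and a network $T$, neither depending on $n$, such that
\begin{equation}\label{claim}
\sup_nd(\gamma,P_{e'(V)})\le3\epsilon,\qquad P\{T(e'^{(1)}(V))\ne[V]\}\le2\epsilon .
\end{equation}
In case (b), $\omega\to0$ as $k\to\infty$, uniformly in $n$, so this follows from Lemmas~\ref{lem:store} and~\ref{lem:hash}.

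In case (a), fix $k$. List the values $v_1,v_2,\dots$ of $[V]$ that have positive probabilities $p_1,p_2,\dots$, and put $F_j=\sum_{i\le j}p_i$. For $k'\ge k$, let $U\in[0,1)^q$ consist of the fractional parts of $2^{k'}$ times the $q$ coordinates in (a).

Given $[V]=v_j$, these coordinates have a density. Its averages over dyadic cubes of side $2^{-k'}$ converge to it in $L^1$, and $U$ is exactly uniform under the averaged density. So the conditional law of $U$ tends to the uniform law in total variation as $k'\to\infty$. The same then holds for the unconditional law of
\[
\tilde U=(F_{j-1}+p_jU_1,U_2,\dots,U_q)\quad\text{on }\{[V]=v_j\}.
\]
Choose a positive step density on a compact interval, within $\epsilon/q$ of $\gamma_1$ in total variation. Its quantile function is strictly increasing and piecewise linear. Apply it to each coordinate of $\tilde U$, and call the result $\tilde e(V)$. For large $k'$, the law of $\tilde e(V)$ is within $2\epsilon$ of $\gamma$ in total variation. The map $\tilde e$ agrees with a network on each half-open dyadic cube of side $2^{-k'}$ that has positive probability. Moreover, $[V]$ is almost surely a step function of $\tilde e^{(1)}(V)$.

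It remains to join the pieces. Suppose that a real function agrees with networks $\phi_j$ on finitely many disjoint bounded boxes. Shrink these to compact boxes $B_j$, losing arbitrarily little probability. After adding a constant, we may assume $\phi_j\ge0$ on $B_j$. The $\ell^1$ distance to a box is a ReLU network, and for large $A$ the network
\[
\sum_j\sigma\{\phi_j-A\operatorname{dist}_1(\cdot,B_j)\}
\]
equals $\phi_j$ on each $B_j$. Clipping makes it bounded. Apply this coordinatewise to $\tilde e$ and to the step function, losing probability at most $\epsilon$ for each. Since $d$ is at most the total variation distance, (\ref{claim}) follows.

ReLU networks are dense in $L^2$ of any probability law on a cube. Choose $[0,1]$-valued networks $\phi,\psi$ with $\|\phi-m\|^2+\|\psi-\pi\|^2<\epsilon$. By continuity, this inequality persists with $V$ replaced by $[V]$ in $\phi$ and $\psi$, once $k$ is large. Take also $4^{-k}\le\epsilon$, and define $\theta'$ by (\ref{claim}) and (\ref{heads}). Then
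\[
\Err(\theta')+R_3(\theta')+R_4(\theta')\le Cp\epsilon\quad\text{for all }n,
\]
and $\theta'\in\Theta_n$ for large $n$. Lemma~\ref{lem:dev}, Assumption~\ref{as:sieve} and the Borel--Cantelli lemma now give, almost surely,
\begin{align*}
\tfrac12(\Err+R_3+R_4)(\hat\theta)&\le(\Err_n+L_3+L_4)(\hat\theta)+o(1)\\
&\le(\Err_n+L_3+L_4)(\theta')+o(1)\\
&\le2(\Err+R_3+R_4)(\theta')+o(1).
\end{align*}
Let $\epsilon$ tend to zero along a sequence. \qed

\paragraph{Proof of Theorem~\ref{thm:lip}}
\emph{The distribution.} Let $I=[-b,b]^q$, and define $G:I\to[0,1]^{2b\lambda q}$ by
\[
G_{ij}(z)=\min\big[1,\ \sigma\{\lambda(z_i+b)-j\}\big],\qquad1\le i\le q,\quad0\le j<2b\lambda .
\]
This map is $\lambda$-Lipschitz. It has the affine left inverse $G^-(y)_i=\lambda^{-1}\sum_jy_{ij}-b$, whose Lipschitz constant is $2b\le\lambda$. Divide $I$ into cubic cells of side $1/\lambda$. For $z,z'$ in the same cell,
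\begin{equation}\label{isom}
\|G(z)-G(z')\|_\infty=\lambda\|z-z'\|_\infty .
\end{equation}
Let $U$ and $Z$ be independent and uniform on $[0,1]^q$ and $I$. With $\tau$ copies of $G(Z)$, set
\[
V=(U,G(Z),\dots,G(Z)),\qquad X\mid V\sim\mathrm{Bernoulli}(\tfrac14+\tfrac12U_1),\qquad Y(0)=Y(1)=U_1 .
\]
Statement (i) holds, because $m$ and $\pi$ are affine in $U_1$ and the encoder can return $U_1$. Direct calculation gives
\[
\E(U_1\mid X)=\tfrac5{12}+\tfrac16X,\qquad\E\operatorname{var}(U_1\mid X)=\tfrac{11}{144},\qquad\operatorname{var}\pi(V)=\tfrac3{144}.
\]

\emph{Two properties of the estimator.} Consider the quadruple with $e(V)=Z$, computed by $G^-$, with $g(z)=(\frac12,\dots,\frac12,G(z),\dots,G(z))$, and with $f=h=\frac12$. Its objective is at most $\frac32+\frac q4\le q+1$. Hence $L_4(\hat\theta)\le q+1+1/n$ for large $n$. Also, replacing $\hat f$ by $\frac5{12}+\frac16x$ changes only $L_1$, and for large $n$ cannot lower it by more than $1/n$.

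Over $\Theta_{b,\lambda}$, the squared losses and the functions $m_\theta(x,\cdot)$ are bounded and equicontinuous on a compact set. They therefore obey a uniform law of large numbers. Almost surely, for large $n$, the estimator satisfies
\begin{equation}\label{near}
R_4(\theta)\le q+2,\qquad\|m_\theta-m\|^2\le\tfrac{11}{144}+\tfrac1\tau .
\end{equation}
By the same uniform law, it suffices to show that for some $\tau$, every $\theta\in\Theta_{b,\lambda}$ satisfying (\ref{near}) has
\begin{equation}\label{bad}
\Err(\theta)\ge0.09,\qquad\E_0\{m_\theta(1,V)-m_\theta(0,V)\}\ge0.16 .
\end{equation}

\emph{Compactness.} Suppose instead that each $\tau$ has a quadruple satisfying (\ref{near}) but not (\ref{bad}). One block $\tilde g$ of its decoder reconstructs $G(Z)$ with mean squared error at most $(q+2)/\tau$. Put $\tilde e(u,z)=e(u,G(z),\dots,G(z))$, which is $\lambda^2$-Lipschitz. The maps $f,h,\tilde e,\tilde g$ have compact domains and ranges that do not depend on $\tau$. By the Arzel\`a--Ascoli theorem, they converge uniformly along a subsequence. Keep the same names for the limits. By continuity,
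\[
\tilde g(\tilde e(u,z))=G(z)\qquad\text{for all }u,z .
\]

Fix $u$. This identity shows that $\tilde e(u,\cdot):I\to I$ is injective. Since $\tilde g$ is $\lambda$-Lipschitz, (\ref{isom}) shows that $\tilde e(u,\cdot)$ does not decrease distances within a cell. A map that is $1$-Lipschitz in the maximum norm does not increase volume, because it sends any subset of a cube into a cube of the same side. Applying this to the inverse on the image of each open cell, we find that $\tilde e(u,I)$ has volume at least that of $I$. It is a closed subset of $I$, so it equals $I$. Thus $\tilde e(u,\cdot)$ is a bijection of $I$ with inverse $G^-\circ\tilde g$. In particular, it does not depend on $u$.

In the limit, $\pi_\theta$ is therefore a function of $Z$, and $m_\theta$ is a function of $(X,Z)$. Since $Z$ is independent of $(U,X)$,
\[
\|\pi_\theta-\pi\|^2\ge\tfrac3{144},\qquad\|m_\theta-m\|^2=\tfrac{11}{144}+\|m_\theta-\tfrac5{12}-\tfrac16X\|^2 .
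\]
By (\ref{near}), the last norm is zero. The two quantities in (\ref{bad}) thus converge to a number at least $14/144>0.09$ and to $1/6>0.16$. This is a contradiction. \qed

\paragraph{Proof of Theorem~\ref{thm:rate}}
We use Theorem 2(a) of \citet{kl21}. For a function on $\mathbb{R}^t$ with $\beta$-H\"older norm at most $B$ and every large integer $j$, it provides a ReLU network of depth $C\log j$ and width $Cj^t$ with uniform error at most $Cj^{-2\beta}$ on $[-1,1]^t$.

Apply this to each component with $j=\lceil n^{1/\{t(4s+2)\}}\rceil$, and clip the output to $[0,1]$. Each error is at most $Cn^{-s/(2s+1)}$. The components are Lipschitz, so their composition has an error of the same order. The composed network has depth $O(\log n)$ and width $O(n^{1/(4s+2)})$, so it belongs to $\F(N,W)$ for large $n$. As $m$ and $\pi$ are Lipschitz, rounding $V$ adds an error of at most $C2^{-k}$. Hence $a\le Cn^{-2s/(2s+1)}$.

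Next, $M\le C(\log n)^C$ and $\kappa(N+M,W)\le C(\log n)^Cn^{1/(2s+1)}$. Also $\rho_k\le B2^{-k}$ and $(W_D+1)^{N_D}=\exp\{O(\log n\log\log n)\}$, so $\omega\le1/n$ for large $n$. Consequently
\[
r_n\le C(\log n)^Cn^{-2s/(2s+1)},\qquad\Delta_n\le C(\log n)^Cn^{-1/2}.
\]
Parts (i) and (ii) follow from Theorem~\ref{thm:excess}. The errors are bounded by $p+3$, so its exceptional event contributes $O(n^{-2})$.

Part (iii) is the classical hypercube bound. Choose $(\beta,t)\in\mathcal I$ with $\beta/t=s$. Let $V$ be uniform, let $X$ be an independent fair coin, and let $Y$ be Bernoulli with conditional mean $m(V)$. Divide the range of the first $t$ coordinates into $j^t$ equal cubes, where $j=\lceil n^{1/(2\beta+t)}\rceil$. Let $m$ be $1/2$ plus, on each cube, either zero or a rescaled smooth bump of height $\eta j^{-\beta}$.

For a small constant $\eta$, all these distributions lie in $\mathscr P$ and have $m\in[1/4,3/4]$. Two of them that differ on one cube have regression functions at squared distance of order $\eta^2j^{-2\beta-t}$. The Kullback--Leibler divergence between their samples is at most $Cn\eta^2j^{-2\beta-t}\le C\eta^2$. Assouad's lemma \citep[Theorem 2.12]{tsy} shows that, on average over the hypercube, any estimator misjudges a constant fraction of the cubes. Its maximum risk is therefore at least $cj^{-2\beta}$, which is of order $n^{-2s/(2s+1)}$. \qed

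\end{document}
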